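\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Net}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Sh}{\mathsf S}
\newcommand{\In}{\mathsf I}
\newcommand{\G}{\mathsf G}
\newcommand{\W}{\mathsf W}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Decoupling inputs from shots in minimax concept learning of quantum models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical learner of a quantum model receives $N_1$ random inputs and $N_s$ measurement shots per input. We show how the minimax squared risk depends on these two numbers for an arbitrary concept class. We assume two-outcome measurements with probabilities in $[1/4,3/4]$, an idle input on which all models vanish, and computationally unrestricted learners that must tolerate approximation error up to a constant factor. In the worst case over input distributions, the risk is the sum of the risk from $N_1$ exact expectation values and the risk from $N_1N_s$ single-shot examples, up to universal constants in the risk and in the tolerance factor. Hence, up to constants, one experiment uses both the fewest inputs and the fewest total shots, whatever the cost of changing the input. For a fixed, known distribution, both savings can be combined up to a logarithm. For convex classes we identify both terms up to constants, and remove the tolerance requirement at the price of one logarithm. For other classes we identify the first term up to a squared logarithm. Applications include tight rates for learning quantum states and observables.
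\end{abstract}

\maketitle

\section{Introduction}

Classical machines can learn to predict expectation values of quantum systems from measurement data~\cite{aaronson,huang,schreiber}. These data have two separate costs. A circuit must be configured for each of the $N_1$ inputs, and it must then be run $N_s$ times. Planning an experiment requires knowing how far one resource can stand in for the other.

Gan, Huang, Gil-Fuster and Rebentrost~\cite{gan} brought both numbers into one learning problem by treating quantum models as probabilistic concepts~\cite{ks}. For kernel models with a monotone link function, they gave an efficient learner with risk $O(N_1^{-1/2}+(N_1N_s)^{-1/2})$. In this bound, extra shots gain only a constant factor. If a change of input costs as much as $\gamma$ shots, the bound is minimized at $N_s\propto\gamma^{2/3}$. Later work has studied budget allocation and single-shot training in related settings~\cite{catak,romancino}. An upper bound for one algorithm leaves the underlying question open: \emph{for an arbitrary class of quantum models, which pairs $(N_1,N_s)$ suffice, and must a learner that saves inputs pay for them in total shots?}

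Statistical learning theory answers parts of this question. At a constant noise level, minimax rates are governed by metric entropy~\cite{lecam,birge,rst,zh,pn}. Noiseless learnability has a combinatorial characterization~\cite{attias}. Bounds with a noiseless term and a noise term are known for convex classes under small-ball or subgaussian conditions~\cite{mendelson,lm}, and the sharp dependence on noise is known for ellipsoids~\cite{pwx} and Besov balls~\cite{devore}. The optimistic rates of Ref.~\cite{sst} apply to every class. They give risk $\mathfrak R^2+\mathfrak R/\sqrt{N_s}$ up to logarithms, where $\mathfrak R$ is the Rademacher complexity on $N_1$ inputs, but this can be polynomially loose.

In this work we prove that the minimax risk of every concept class satisfies
\begin{equation}\label{eq:informal}
R(N_1,N_s)\approx R(N_1,\infty)+R(N_1N_s,1).
\end{equation}
Here outcome probabilities lie in $[1/4,3/4]$, there is an idle input, and the input distribution is worst case. The learner must also handle targets outside the class, with risk at most a constant times the approximation error plus $R$. The two sides of Eq.~\eqref{eq:informal} differ by universal constants, in the risk and in this tolerance factor. The sufficient experiments thus form a quadrant: one needs enough inputs and enough total shots, and there is no third condition.

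We also prove a version for fixed input distributions that loses a logarithm, and we evaluate the two terms. For convex classes, which arise whenever the unknown is a general state, channel or measurement, the evaluation is tight up to constants. Our results concern the amount of data needed and place no limit on running time.

\section{Preliminaries}

We first define the learning problem and then the complexity measures that appear in the rates. Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

\subsection{Probabilistic concepts with repeated shots}

Let $\X$ be a countable input space with a distinguished \emph{idle input} $\bot$. No bound depends on the size of $\X$.

\begin{definition}[Models and examples]
A \emph{model} is a function $f:\X\to[-\frac12,\frac12]$ with $f(\bot)=0$. A \emph{concept class} $\F$ is any set of at least two models. A shot at $x$ is a random sign with mean $f(x)$. An \emph{example} is a pair $(x,\bar y)$, where $x$ is drawn from a distribution $\mu$ and $\bar y$ is the mean of $N_s$ independent shots at $x$. When $N_s=\infty$, we set $\bar y=f(x)$.
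\end{definition}

Any observable with $\|O\|\le1$ can be put in this form by replacing its outcome $o$ with a random sign of mean $o/2$, which gives $f(x)=\frac12\tr(\rho(x)O)$. Our explicit upper bounds therefore cover all bounded observables. The lower bounds use the fact that the shot variance does not vanish.

An idle input can be adjoined to any class. For state learning it is the zero observable. It lets the input distribution make informative examples rare.

Write $\|g\|_\mu^2=\E_{x\sim\mu}g(x)^2$. The explicit risk of a hypothesis $h$ is $\|h-f\|_\mu^2$. As in Ref.~\cite{gan}, the class may describe the device only approximately, and we put
\begin{equation}
\epsilon_1=\epsilon_1(f,\mu)=\inf_{g\in\F}\|g-f\|_\mu^2 .
\end{equation}

\begin{definition}[Minimax risk]
For a tolerance factor $1\le\alpha<\infty$, let $R_\alpha(N_1,N_s)$ be the infimum of all $r\ge0$ for which some learner, given $N_1$ independent examples, achieves
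\begin{equation}\label{eq:guarantee}
\E\|h-f\|_\mu^2\le\alpha\epsilon_1+r
\end{equation}
for every $\mu$ and every model $f$. For $R_\infty$, we require $\E\|h-f\|_\mu^2\le r$ only for $f\in\F$. We write $R_\alpha^\mu$ when $\mu$ is fixed and known.
\end{definition}

Learners may be randomized, and $h$ need not lie in $\F$. The risk is non-increasing in $\alpha$ and in $N_1$. Shots can be simulated from exact values, so $R_\alpha(N_1,N_s)\ge R_\alpha(N_1,\infty)$.

\subsection{Complexity measures}

\begin{definition}[Local packing]
A \emph{local packing} with parameters $(\nu,r,M)$ consists of a distribution $\nu$, a scale $r>0$ and concepts $g_1,\dots,g_M\in\F$, with $M\ge2$, such that $r\le\|g_i-g_j\|_\nu\le4r$ for all $i\ne j$.
\end{definition}

Taking suprema over all local packings, define the shot term and the input term
\begin{align}
\Sh(T)&=\sup\ \min\{r^2,\ (\ln M)/T\},\\
\In(N)&=\sup\ r^2\min\{1,\ (\ln M)/N\}.
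\end{align}
The first is a form of Le Cam's entropy equation~\cite{lecam,birge}.

For a convex class we use a finer quantity. Given $x_1,\dots,x_n$, let $\Pi$ be the Euclidean projection onto the closure of $\{(g(x_1),\dots,g(x_n)):g\in\F\}$. Let $\sigma$ be a vector of independent uniform signs, and let $\sigma a$ denote a coordinatewise product. Define
\begin{equation}\label{eq:G}
\G(n)=\sup\Big\{\E\langle\sigma a,\Pi(z+\sigma a)\rangle-\tfrac1{64}\|a\|_2^2\Big\},
\end{equation}
where the supremum is over the inputs and over $z,a\in\mathbb R^n$. The expectation is Efron's covariance penalty~\cite{efron}, which measures how closely a least-squares fit follows random changes in its labels. The subtracted term resembles an offset Rademacher complexity~\cite{lrs}.

Finally, $\fat(s)$ is the largest $d$ for which there are inputs $x_i$ and thresholds $t_i$, $i\le d$, with the following property. For every sign pattern $\sigma$, some $g\in\F$ satisfies $\sigma_i(g(x_i)-t_i)\ge s$ for all $i$.

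\section{Decoupling of inputs and shots}

\subsection{Algorithm for learning from finitely many shots}

One could pass the averages $\bar y$ directly to a learner designed for exact values. The shot noise would then count as approximation error and cost $O(1/N_s)$, however large $N_1$ is. One could instead denoise all the labels jointly. The label errors would then depend on the sample, and Eq.~\eqref{eq:guarantee} would no longer apply.

Algorithm~\ref{alg:main} avoids both problems. It denoises each label separately, using that label together with an independent part of the data. The new labels are exact values of one random model $\tilde f$, which is close to $f$ and independent of the inputs at which it is sampled. The analysis uses exchangeability, as in leave-one-out prediction~\cite{hlw}. A different black-box reduction, from agnostic to realizable learning, appears in Ref.~\cite{hklm}.

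\begin{algorithm}[t]
\caption{The decoupling learner}\label{alg:main}
\KwIn{$N_1$ examples and a learner $\mathcal A$ for exact values}
Split the examples into halves $\mathcal S_1$ and $\mathcal S_2$.\\
\For{each $(x,\bar y)\in\mathcal S_2$ whose input has not occurred earlier in $\mathcal S_2$}{
Fit $\hat g$ to $\mathcal S_1$ together with $(x,\bar y)$, by least squares over the net specified in App.~\ref{app:main}.\\
Set $\tilde f(x)=\hat g(x)$.}
\KwOut{$\mathcal A$ applied to the pairs $(x,\tilde f(x))$ for the inputs of $\mathcal S_2$}
\end{algorithm}

Below, $\alpha_0$ is a sufficiently large universal constant.

\begin{theorem}[Decoupling]\label{thm:main}
For every concept class, every finite $\alpha\ge\alpha_0$ and all integers $N_1,N_s\ge1$, with $T=N_1N_s$,
\begin{align}
R_\alpha(N_1,N_s)&\ge c\,[R_\alpha(N_1,\infty)+R_\alpha(T,1)],\label{eq:low}\\
R_{C\alpha}(N_1,N_s)&\le C\,[R_\alpha(N_1,\infty)+\alpha R_\alpha(T,1)].\label{eq:up}
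\end{align}
Moreover, $c\,\Sh(T)\le R_\infty(T,1)\le R_\alpha(T,1)\le C\,\Sh(T)$.
\end{theorem}

The proof is in App.~\ref{app:main}. The main content is Eq.~\eqref{eq:up}. Once there are enough inputs to learn from exact values, further shots on those same inputs are as useful as shots on new ones.

Surrogates are often trained under one known distribution, such as uniformly random angles. The same reduction can be iterated in that case, and the idle input plays no role.

\begin{theorem}[Fixed input distribution]\label{thm:fixed}
Fix $\F$, $\mu$, $1\le\alpha<\infty$ and $0<\varepsilon\le\frac12$. Suppose that $R^\mu_\alpha(N,\infty)<\varepsilon$ and $R^\mu_\infty(N',N_s')<\varepsilon$ for some positive integers $N,N',N_s'$. Put $T=\max\{N'N_s',1/\varepsilon\}$. Then $R^\mu_{C\alpha}(N_1,N_s)\le C\alpha\varepsilon$ for
\begin{equation}
N_1=2N\lceil\log_2(1/\varepsilon)\rceil,\qquad N_s=\lceil C\alpha T/N\rceil .
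\end{equation}
\end{theorem}

Thus an experiment with few inputs and an experiment with few shots can be replaced by a single experiment with both properties, up to a logarithm. The proof is in App.~\ref{app:fixed}.

\subsection{Risk from exact expectation values}

Theorem~\ref{thm:main} identifies the shot term, so it remains to evaluate $R_\alpha(N_1,\infty)$. For convex classes, Algorithm~\ref{alg:convex} is optimal up to constants at any fixed $\alpha\ge\alpha_0$. It repeats the classical step of imputing missing labels and refitting~\cite{hw}, with fresh data in every round. Each prediction takes $O(\log N)$ least-squares fits.

\begin{algorithm}[t]
\caption{Learning a convex class from exact values}\label{alg:convex}
\KwIn{$N$ examples with exact labels}
Initialize $h$ to a fixed element of $\F$ and put $J=\lceil3\ln N\rceil$.\\
\For{$j=J-1,\dots,0$}{
Put $n=1+\lfloor(3/4)^jN/4\rfloor$ and take $n-1$ fresh examples.\\
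Independently set each $y_i$ to $f(x_i)$ or $h(x_i)$ with equal probability.\\
Define $h'(x)$ as the last coordinate of $\Pi(y_1,\dots,y_{n-1},h(x))$, for the inputs $x_1,\dots,x_{n-1},x$.\\
Replace $h$ by $h'$.}
\KwOut{$h$}
\end{algorithm}

\begin{theorem}[Convex classes]\label{thm:convex}
Let $\F$ be convex, $\alpha_0\le\alpha<\infty$ and $T=N_1N_s$. Then
\begin{align}
R_\alpha(N_1,N_s)&\ge c\,[\G(N_1)/(\alpha N_1)+\Sh(T)],\label{eq:cl}\\
R_\alpha(N_1,N_s)&\le C\,[\G(N_1)/N_1+\Sh(T)].\label{eq:cu}
\end{align}
For targets inside the class,
\begin{align}
R_\infty(N_1,N_s)&\ge c\,[R_\infty(N_1,\infty)+R_\infty(T,1)],\label{eq:rl}\\
R_\infty(N_1,N_s)&\le C\ln(2N_1)R_\infty(N_1,\infty)\nonumber\\
&\qquad+C R_\infty(T,1).\label{eq:ru}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:convex}. In particular, convex classes satisfy Eq.~\eqref{eq:informal} with the same tolerance factor on both sides. Parameterized circuits usually give non-convex classes, and for these we have the following estimate, proved in App.~\ref{app:general}.

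\begin{theorem}[Rates for arbitrary classes]\label{thm:general}
For every concept class, $\alpha_0\le\alpha<\infty$ and $T=N_1N_s$,
\begin{align}
R_\alpha(N_1,N_s)&\ge c\,[\In(N_1)/\ln(2\alpha)+\Sh(T)],\\
R_\alpha(N_1,N_s)&\le C\,[\In(N_1)\ln^2(2N_1)+\Sh(T)].
\end{align}
\end{theorem}

Decoupling can fail if tolerance and convexity are both dropped. The reason is the known possibility of hiding a concept in the low-order digits of its values~\cite{blw}. On inputs $j=1,\dots,d$, take
\[
g_b(j)=b_j/4+\delta\kappa(b),\qquad b\in\{\pm1\}^d,
\]
where $\kappa$ is injective with values in $[0,1]$ and $\delta>0$ is small. One exact non-idle label reveals $b$, so $R_\infty(d,\infty)\le1/d$. Since there are $2^d$ concepts, Theorem~\ref{thm:main} gives $R_\infty(d^2,1)\le C/d$. As $\delta\to0$, finitely many shots cannot detect $\kappa$, and Lemma~\ref{lem:cube} gives $\liminf R_\infty(d,d)\ge1/64$.

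\subsection{Allocation of the measurement budget}

Following Ref.~\cite{gan}, assign an experiment the cost $N_1(N_s+\gamma)$, where $\gamma\ge0$ is the price of changing the input.

\begin{corollary}[One allocation for every $\gamma$]\label{cor:cost}
Fix a finite $\alpha\ge\alpha_0$ and $\varepsilon>0$. Let $N^*$ and $T^*$ be the least positive integers with $R_\alpha(N^*,\infty)\le\varepsilon$ and $R_\alpha(T^*,1)\le\varepsilon$, assuming they exist. The experiment
\begin{equation}
N_1=N^*,\qquad N_s=\lceil T^*/N^*\rceil
\end{equation}
has $R_{C\alpha}\le C\alpha\varepsilon$ and costs at most $2T^*+\gamma N^*$. Every experiment with $R_\alpha\le c\varepsilon$ costs at least $T^*+\gamma N^*$.
\end{corollary}

The first claim follows from Eq.~\eqref{eq:up} and $N^*\le T^*$. For the second, Eq.~\eqref{eq:low} forces $N_1\ge N^*$ and $N_1N_s\ge T^*$. Up to these constants, the shot number can be chosen from the class and the target accuracy alone, without reference to the hardware.

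\section{Rates for states, observables and kernel models}

We now evaluate the bounds for several classes.

\begin{corollary}\label{cor:examples}
Let $\alpha_0\le\alpha\le\infty$ and $T=N_1N_s$.

(a) Let $\F=\{u(\langle w,\phi(\cdot)\rangle):\|w\|\le B\}$, where $\|\phi(x)\|\le1$, $\phi(\bot)=0$, and $u:\mathbb R\to[-\frac12,\frac12]$ is $L$-Lipschitz with $u(0)=0$. With $D=L^2B^2$,
\begin{equation}\label{eq:D}
R_\alpha(N_1,N_s)\le C\big(D/N_1+\sqrt{D/T}\big).
\end{equation}
This is tight up to constants if $u$ is the clipping function, the features include an infinite orthonormal family, and $N_1\ge B^2\ge1$.

(b) Let the concepts be $O\mapsto\frac12\tr(\rho O)$ for $n$-qubit states $\rho$, with inputs in a dense set of observables of norm at most one. Then Eq.~\eqref{eq:D} holds with $D=n$. It is tight up to constants for $N_1\ge n$ and $T\le2^{cn}$.

(c) If $\F$ is convex and $\fat(s)=\Theta(s^{-p})$ as $s\to0$, with $p>0$ and $p\ne2$, then
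\begin{equation}\label{eq:power}
R_\alpha(N_1,N_s)=\Theta\big(N_1^{-\min\{1,2/p\}}+T^{-2/(2+p)}\big).
\end{equation}
For $2<p<\infty$ this applies to the concepts $\rho\mapsto\frac12\tr(\rho O)$ with Schatten norm $\|O\|_p\le1$, provided the inputs include infinitely many orthogonal pure states.
\end{corollary}

The proof is in App.~\ref{app:examples}. The upper bounds in (a) and (b) are, up to logarithms, already consequences of Ref.~\cite{sst}. Those optimistic rates do not give Eq.~\eqref{eq:power}.

Part (a) contains the hypothesis class of Ref.~\cite{gan}, up to normalization. In the tight cases of (a) and (b), raising $N_s$ from $1$ to $1/\varepsilon$ lowers the number of inputs needed from order $D/\varepsilon^2$ to order $D/\varepsilon$, while the total number of shots stays of the same order. The saturation at constant $N_s$ found in Ref.~\cite{gan} is therefore a property of the bound used there. In (c), the shot number of Corollary~\ref{cor:cost} is of order $\varepsilon^{-\min\{1,p/2\}}$.

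\section{Discussion}

Under our assumptions, the joint dependence on inputs and shots reduces to two limiting problems. Learning from exact values fixes the number of inputs, and learning from single shots fixes the total number of circuit runs. The analysis of a new family of quantum models can treat these two problems separately.

Several questions remain. The fit in Algorithm~\ref{alg:main} searches a net that may be exponentially large, so we have not shown decoupling for polynomial-time learners. We do not know whether the logarithms in Theorem~\ref{thm:fixed} and Eq.~\eqref{eq:ru} are necessary. Our lower bounds also assume equal shot numbers at all inputs and outcome probabilities away from $0$ and $1$. Adaptive allocation and nearly deterministic outcomes need a separate analysis.

\begin{thebibliography}{99}
\bibitem{aaronson} S. Aaronson, The learnability of quantum states, Proc. R. Soc. A \textbf{463}, 3089 (2007).
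\bibitem{huang} H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill, Provably efficient machine learning for quantum many-body problems, Science \textbf{377}, eabk3333 (2022).
\bibitem{schreiber} F. J. Schreiber, J. Eisert, and J. J. Meyer, Classical surrogates for quantum learning models, Phys. Rev. Lett. \textbf{131}, 100803 (2023).
\bibitem{gan} B. Y. Gan, P.-W. Huang, E. Gil-Fuster, and P. Rebentrost, Concept learning of parameterized quantum models from limited measurements, arXiv:2408.05116.
\bibitem{ks} M. J. Kearns and R. E. Schapire, Efficient distribution-free learning of probabilistic concepts, J. Comput. Syst. Sci. \textbf{48}, 464 (1994).
\bibitem{catak} F. O. Catak, Measurement-budget allocation in quantum learning with finite-shot generalization guarantees, arXiv:2608.24891.
\bibitem{romancino} A. Romancino \emph{et al.}, How to train quantum models with a single shot per state, arXiv:2611.35093.
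\bibitem{lecam} L. Le Cam, Convergence of estimates under dimensionality restrictions, Ann. Statist. \textbf{1}, 38 (1973).
\bibitem{birge} L. Birg\'e, Approximation dans les espaces m\'etriques et th\'eorie de l'estimation, Z. Wahrsch. Verw. Gebiete \textbf{65}, 181 (1983).
\bibitem{rst} A. Rakhlin, K. Sridharan, and A. B. Tsybakov, Empirical entropy, minimax regret and minimax risk, Bernoulli \textbf{23}, 789 (2017).
\bibitem{zh} N. Zhivotovskiy and S. Hanneke, Localization of VC classes: Beyond local Rademacher complexities, Theor. Comput. Sci. \textbf{742}, 27 (2018).
\bibitem{pn} A. Prasadan and M. Neykov, Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints, arXiv:2401.07968.
\bibitem{attias} I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas, Optimal learners for realizable regression: PAC learning and online learning, NeurIPS (2023).
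\bibitem{mendelson} S. Mendelson, Learning without concentration, J. ACM \textbf{62}, 21 (2015).
\bibitem{lm} G. Lecu\'e and S. Mendelson, Learning subgaussian classes: Upper and minimax bounds, arXiv:1305.4825.
\bibitem{pwx} R. Pathak, M. J. Wainwright, and L. Xiao, Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints, Ann. Statist. \textbf{52} (2024).
\bibitem{devore} R. DeVore, R. D. Nowak, R. Parhi, G. Petrova, and J. W. Siegel, Optimal recovery meets minimax estimation, arXiv:2502.17671.
\bibitem{sst} N. Srebro, K. Sridharan, and A. Tewari, Smoothness, low noise and fast rates, NeurIPS (2010).
\bibitem{efron} B. Efron, The estimation of prediction error: Covariance penalties and cross-validation, J. Am. Stat. Assoc. \textbf{99}, 619 (2004).
\bibitem{lrs} T. Liang, A. Rakhlin, and K. Sridharan, Learning with square loss: Localization through offset Rademacher complexity, COLT (2015).
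\bibitem{hlw} D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, Inf. Comput. \textbf{115}, 248 (1994).
\bibitem{hklm} M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, Realizable learning is all you need, COLT (2022).
\bibitem{hw} M. Healy and M. Westmacott, Missing values in experiments analysed on automatic computers, Appl. Statist. \textbf{5}, 203 (1956).
\bibitem{blw} P. L. Bartlett, P. M. Long, and R. C. Williamson, Fat-shattering and the learnability of real-valued functions, J. Comput. Syst. Sci. \textbf{52}, 434 (1996).
\bibitem{mv} S. Mendelson and R. Vershynin, Entropy and the combinatorial dimension, Invent. Math. \textbf{152}, 37 (2003).
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces} (Springer, 1991).
\bibitem{tropp} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).
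\bibitem{antv} A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, Dense quantum coding and quantum finite automata, J. ACM \textbf{49}, 496 (2002).
\bibitem{rv} M. Rudelson and R. Vershynin, Combinatorics of random processes and sections of convex bodies, Ann. Math. \textbf{164}, 603 (2006).
\bibitem{mccarthy} C. A. McCarthy, $c_p$, Israel J. Math. \textbf{5}, 249 (1967).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Auxiliary lemmas}

\subsection{Lower bounds and packings}

The first two lemmas are standard forms of the methods of Fano and Assouad.

\begin{lemma}\label{lem:fano}
Let the target be uniform on $M\ge2$ models whose pairwise $\mu$-distances are at least $s$. If its mutual information with the data is at most $\frac1{10}\ln M$, every learner has average risk at least $s^2/16$. If the pairwise distances are at most $4s$ and the experiment uses $T$ shots in total, this mutual information is at most $22Ts^2$.
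\end{lemma}

\begin{proof}
Decode the hypothesis to a nearest model, and let $P$ be the error probability. Fano's inequality gives $H(P)+P\ln(M-1)\ge0.9\ln M$, where $H$ is binary entropy in nats. Since $H(1/4)<0.57$, this forces $P\ge1/4$ for every $M\ge2$. A decoding error implies distance at least $s/2$ from the target, which proves the first claim.

Two random signs with means $a,b\in[-\frac12,\frac12]$ have relative entropy at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. The mutual information is at most the largest pairwise relative entropy of the data, which is at most $\frac43T(4s)^2\le22Ts^2$.
\end{proof}

\begin{lemma}\label{lem:cube}
Suppose the restriction of $\F$ to some $d\ge1$ inputs contains all vertices of a cube $t+[-s,s]^d$. Then
\[
R_\infty(N,\infty)\ge\frac{s^2\min\{d,N\}}{4N},\qquad \Sh(T)\ge\min\Big\{s^2,\frac d{8T}\Big\}.
\]
For a convex class the hypothesis holds whenever $d\le\fat(s)$.
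\end{lemma}

\begin{proof}
Give mass $1/(2N)$ to each of $\min\{d,N\}$ of these inputs and the remaining mass to $\bot$. Choose a uniformly random vertex as the target. Each of these inputs is unseen with probability at least $1/2$, and its value then has conditional variance $s^2$. This proves the first bound.

A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the vertices. Greedy selection therefore gives at least $e^{d/8}$ vertices at pairwise Hamming distance at least $d/4$. Under the uniform distribution on the $d$ inputs, they form a local packing at scale $s$.

Finally, if a convex class shatters the inputs with thresholds $t$ and margin $s$, the convex hull of the $2^d$ witnesses has support function at least $\langle w,t\rangle+s\|w\|_1$. It therefore contains the cube.
\end{proof}

We also use the following \emph{splitting fact}. Suppose every local packing for $\nu$ at scale $r$ has at most $M$ elements, where $M\ge1$. Then any subset of $\F$ of $\nu$-diameter at most $4r$ splits into at most $M$ parts, within each of which all distances are less than $2r$. Indeed, take a maximal $r$-separated subset and assign each point to a nearest element of it.

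\subsection{Denoising}

\begin{lemma}\label{lem:ls}
Fix inputs $x_1,\dots,x_n$ with empirical distribution $\nu$, and put $t=nN_s$. Fix a finite set $\Net\subset\F$ and a penalty $p:\Net\to[0,\infty)$. Let $\hat g\in\Net$ minimize $\frac1n\sum_i(g(x_i)-\bar y_i)^2+p(g)$. For every model $f$ and every $g_0\in\Net$,
\[
\E\|\hat g-f\|_\nu^2\le3\|g_0-f\|_\nu^2+2p(g_0)+\frac{32}t\ln\sum_{g\in\Net}\exp\Big(-\frac t{128}\|g-g_0\|_\nu^2-\frac t{16}p(g)\Big).
\]
\end{lemma}

\begin{proof}
Put $X_g=\frac1n\sum_i(\bar y_i-f(x_i))(g(x_i)-g_0(x_i))$. Optimality of $\hat g$ gives
\[
\|\hat g-f\|_\nu^2+p(\hat g)\le\|g_0-f\|_\nu^2+p(g_0)+2X_{\hat g}.
\]
Double this inequality, and bound one copy of $\|\hat g-f\|_\nu^2$ from below by $\frac12\|\hat g-g_0\|_\nu^2-\|g_0-f\|_\nu^2$. This yields
\[
\|\hat g-f\|_\nu^2\le3\|g_0-f\|_\nu^2+2p(g_0)+\max_gZ_g,\qquad Z_g=4X_g-\tfrac12\|g-g_0\|_\nu^2-2p(g).
\]
Hoeffding's lemma, applied to the $t$ shots, gives $\E e^{\lambda X_g}\le\exp(\lambda^2\|g-g_0\|_\nu^2/(2t))$. Now use $\E\max_gZ_g\le\beta^{-1}\ln\sum_g\E e^{\beta Z_g}$ with $\beta=t/32$.
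\end{proof}

A \emph{denoiser} is a possibly random function $\psi(x,\bar y)\in[-\frac12,\frac12]$ that vanishes at $x=\bot$. Its \emph{error} is $\E(\psi(x,\bar y)-f(x))^2$ on an independent example.

Consider a rule that fits $\hat g\in\F$ to $n$ examples and does not depend on their order. Given $n-1$ examples, define $\psi(x,\bar y)$ by adding $(x,\bar y)$ to them, applying the rule, and returning $\hat g(x)$. The $n$ examples are exchangeable, so
\begin{equation}\label{eq:exchange}
\E(\psi(x,\bar y)-f(x))^2=\E\|\hat g-f\|_\nu^2,
\end{equation}
where $\nu$ is the empirical distribution of all $n$ inputs.

\begin{lemma}[Relabelling]\label{lem:relabel}
Fix $\mu$. Suppose a learner using $m$ exact values satisfies Eq.~\eqref{eq:guarantee} for every model. Given a denoiser of error $\eta$ and $m$ further independent examples, one can achieve
\[
\E\|h-f\|_\mu^2\le2r+4\alpha\epsilon_1+6\alpha\eta .
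\]
\end{lemma}

\begin{proof}
For each $x\in\X$, draw an independent $N_s$-shot average $\bar y_x$ and put $\tilde f(x)=\psi(x,\bar y_x)$. This is a random model with $\E\|\tilde f-f\|_\mu^2=\eta$.

Apply $\psi$ to the $m$ examples, reusing the first label whenever an input repeats. The resulting data are distributed as exact values of $\tilde f$ at $m$ inputs drawn independently of $\tilde f$. Conditioning on $\tilde f$ and applying the guarantee gives
\[
\E\|h-\tilde f\|_\mu^2\le r+\alpha\,\E\epsilon_1(\tilde f,\mu)\le r+2\alpha\epsilon_1+2\alpha\eta .
\]
Conclude using $\|h-f\|_\mu^2\le2\|h-\tilde f\|_\mu^2+2\|\tilde f-f\|_\mu^2$ and $\alpha\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: the shot term is necessary.} Given a local packing $(\nu,r,M)$, put $\theta=\min\{1,\ln M/(220Tr^2)\}$ and $\mu=\theta\nu+(1-\theta)\delta_\bot$. Under $\mu$, the distances lie between $\sqrt\theta r$ and $4\sqrt\theta r$. Lemma~\ref{lem:fano} gives risk at least $\theta r^2/16$. Hence
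\begin{equation}\label{eq:shotlow}
R_\infty(N_1,N_s)\ge c\,\Sh(N_1N_s).
\end{equation}

\emph{Step 2: a denoiser.} Fix $n$ inputs with empirical distribution $\nu$. Put $t=nN_s$, $\tau=\Sh(t)>0$ and $D=t\tau$. By the definition of $\Sh$, every local packing with $r^2>\tau$ has $\ln M\le D$.

Let $\Net$ be a maximal $r_0$-separated subset of $\F$ in $\|\cdot\|_\nu$, where $r_0^2=512\tau$. It is finite because $\nu$ has finite support. Choose it, together with an order for breaking ties, as a function of $\nu$ alone. Let $g_0\in\Net$ be nearest to $f$, so that $\|g_0-f\|_\nu^2\le2\epsilon_1(f,\nu)+2r_0^2$.

The ball of radius $2^jr_0$ about $g_0$ has diameter at most $2^{j+1}r_0$. Apply the splitting fact $j+1$ times. The smallest scale used is $r_0/2>\sqrt\tau$, and each final part contains at most one point of $\Net$. The ball therefore contains at most $e^{(j+1)D}$ such points.

If $|\Net|\ge2$, two of its points form a local packing at a scale above $\sqrt\tau$, so $D\ge\ln2$. Summing over the shells $2^{j-1}r_0\le\|g-g_0\|_\nu<2^jr_0$ gives
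\[
\sum_{g\in\Net}e^{-t\|g-g_0\|_\nu^2/128}\le1+\sum_{j\ge1}e^{(j+1-4^j)D}\le1+\sum_{j\ge1}4^{-j}\le e^D .
\]
The bound $e^D$ also holds if $|\Net|=1$. Lemma~\ref{lem:ls} with $p=0$ now gives $\E\|\hat g-f\|_\nu^2\le6\epsilon_1(f,\nu)+C\tau$.

Average over the inputs, using $\E\epsilon_1(f,\nu)\le\epsilon_1(f,\mu)$. By Eq.~\eqref{eq:exchange}, $n-1$ examples yield a denoiser with error
\begin{equation}\label{eq:denoise}
\eta\le6\epsilon_1+C\,\Sh(nN_s).
\end{equation}

\emph{Step 3: single shots.} When $N_s=1$, predict $h(x)=\psi(x,+1)$. The outcome $+1$ has probability at least $1/4$ at every input, so the risk is at most $4\eta$. Thus
\begin{equation}\label{eq:single}
R_{24}(T,1)\le C\,\Sh(T).
\end{equation}
Equations~\eqref{eq:shotlow} and~\eqref{eq:single} prove the last assertion of the theorem. With $R_\alpha(N_1,N_s)\ge R_\alpha(N_1,\infty)$, they also prove Eq.~\eqref{eq:low}.

\emph{Step 4: halving the exact sample.} Let $\alpha\ge1$, and take a learner on $N_1$ exact values that satisfies Eq.~\eqref{eq:guarantee}. Put $m=\lfloor N_1/2\rfloor$ and $\mu'=\frac14\mu+\frac34\delta_\bot$. By Markov's inequality, a sample of size $N_1$ from $\mu'$ uses the component $\mu$ at most $m$ times with probability at least $1/2$.

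Conditional on this event, the sample can be simulated from $m$ exact examples drawn from $\mu$. Conditioning at most doubles the expected risk. We also have $\epsilon_1(f,\mu')=\epsilon_1(f,\mu)/4$ and $\|\cdot\|_\mu^2\le4\|\cdot\|_{\mu'}^2$. We obtain a learner on $m$ exact values with risk at most $2\alpha\epsilon_1+8r$.

\emph{Step 5: combining the two parts.} Train the denoiser on the other $N_1-m$ examples. By definition, $\Sh$ is non-increasing and $\Sh(T/2)\le2\Sh(T)$. Lemma~\ref{lem:relabel} and Eq.~\eqref{eq:denoise} give, for every finite $\alpha\ge1$,
\begin{equation}\label{eq:reduction}
R_{C\alpha}(N_1,N_s)\le16R_\alpha(N_1,\infty)+C\alpha\,\Sh(N_1N_s).
\end{equation}
Since $\Sh(T)\le CR_\alpha(T,1)$ by Eq.~\eqref{eq:shotlow}, this proves Eq.~\eqref{eq:up}. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

All distances here are in $\|\cdot\|_\mu$. Some experiment with at most $T$ shots has risk below $\varepsilon$ on $\F$. By Lemma~\ref{lem:fano}, every local packing for $\mu$ with $r^2\ge16\varepsilon$ therefore has $\ln M\le220Tr^2$.

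Let $\Net$ be a maximal $16\sqrt\varepsilon$-separated subset of $\F$. Consider a subset of $\Net$ of diameter at most $d$. Apply the splitting fact at scales $d/4,d/8,\dots$, as long as the current diameter bound is at least $16\sqrt\varepsilon$. All these scales are at least $4\sqrt\varepsilon$, and the final parts are singletons. The logarithm of the size of the subset is thus at most
\[
220T\cdot\frac{d^2}{16}\cdot\frac43\le19Td^2 .
\]
In particular, $\Net$ is finite, and a ball of radius $\rho$ about any function $h$ contains at most $e^{76T\rho^2}$ of its points. The $j$th nearest point to $h$ has squared distance at least $(\ln j)/(76T)$. Hence
\begin{equation}\label{eq:kraft}
\sum_{g\in\Net}e^{-152T\|g-h\|^2}\le\sum_{j\ge1}j^{-2}\le2 .
\end{equation}

Start from $h=0$, and improve $h$ in rounds that each use $2N$ fresh examples. Put $t=(N+1)N_s$ and $\lambda=2432T/t$. For a large enough constant in the choice of $N_s$, we have $\lambda\le1/(48\alpha)$ and $1/t\le\varepsilon$.

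Use the first $N$ examples of a round to form a denoiser, by the rule of Lemma~\ref{lem:ls} with penalty $p(g)=\lambda\|g-h\|^2$. Choose $g_0\in\Net$ with $\|g_0-f\|^2\le2\epsilon_1+512\varepsilon$. Conditional on $h$, Eqs.~\eqref{eq:exchange} and~\eqref{eq:kraft} bound the error by
\[
\eta\le3\|g_0-f\|^2+2\lambda\|g_0-h\|^2+\frac{32\ln2}t\le C(\epsilon_1+\varepsilon)+4\lambda\|h-f\|^2 .
\]
Apply Lemma~\ref{lem:relabel} to the other $N$ examples. The new hypothesis satisfies
\[
\E\|h'-f\|^2\le C\alpha(\epsilon_1+\varepsilon)+\tfrac12\E\|h-f\|^2 .
\]
The initial risk is at most $1/4$. After $\lceil\log_2(1/\varepsilon)\rceil$ rounds, it is at most $C\alpha(\epsilon_1+\varepsilon)$. \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Norms without subscripts are Euclidean in this appendix. We use the standard inequality
\begin{equation}\label{eq:firm}
\|\Pi y-\Pi z\|^2\le\langle y-z,\Pi y-\Pi z\rangle,
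\end{equation}
which implies that $\Pi$ is $1$-Lipschitz. Appending an idle input shows that $\G(n)$ is non-decreasing.

\subsection{Analysis of Algorithm~\ref{alg:convex}}

Consider one round, and write $\rho^2=\E\|h-f\|_\mu^2$ and $\rho'^2=\E\|h'-f\|_\mu^2$. Draw the test input $x_n$ from $\mu$. For the analysis, let its label also be $f(x_n)$ or $h(x_n)$ with equal probability. Identifying functions with their values on the $n$ inputs, the label vector is $z+\sigma a$, where $z=(f+h)/2$ and $a=(f-h)/2$.

Put $v=\Pi(z+\sigma a)$. When $\sigma_n=-1$, we have $v_n=h'(x_n)$. Exchangeability therefore gives $\rho'^2\le\frac2n\E\|v-f\|^2$. Since $\|\Pi z-\Pi f\|\le\|z-f\|=\|a\|$,
\[
\|v-f\|\le\|v-\Pi z\|+\|a\|+\|\Pi f-f\| .
\]
Here $\E\|a\|^2=n\rho^2/4$ and $\E\|\Pi f-f\|^2\le n\epsilon_1$. Equations~\eqref{eq:firm} and~\eqref{eq:G} give
\[
\E\|v-\Pi z\|^2\le\E\langle\sigma a,v\rangle\le\G(n)+n\rho^2/256 .
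\]
By Minkowski's inequality and $\sqrt2\,(\frac12+\frac1{16})<\frac45$,
\[
\rho'\le\tfrac45\rho+\sqrt{2\epsilon_1}+\sqrt{2\G(n)/n}.
\]

The rounds use at most $N$ examples in total. Round $j$ has $(3/4)^jN/4\le n\le N$ and is followed by $j$ further rounds. Since $\frac45\sqrt{4/3}<1$, the additive terms contribute at most $C\sqrt{\epsilon_1}+C\sqrt{\G(N)/N}$ to the final value of $\rho$.

The initial value is at most $\sqrt{\epsilon_1}+\Delta$, where $\Delta=\sup_{x,g,g'}|g(x)-g'(x)|$. At a single input, take $z$ and $a$ to be the midpoint and half-length of the range of $\F$. This shows that $\G(1)\ge\frac{63}{256}\Delta^2$. Since $(4/5)^J\le N^{-1/2}$, we conclude that
\begin{equation}\label{eq:convexup}
R_C(N,\infty)\le C\,\G(N)/N .
\end{equation}
Together with Eq.~\eqref{eq:reduction}, this proves Eq.~\eqref{eq:cu}.

\subsection{The matching lower bound}

Take $x_1,\dots,x_N,z,a$ for which the expression in Eq.~\eqref{eq:G} has a value $G>0$. Put $v=\Pi(z+\sigma a)$ and $b_i=\E\sigma_iv_i$. Then
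\[
G+\|a\|^2/64=\langle a,b\rangle=\E\langle\sigma a,v-\Pi z\rangle\le\|a\|^2 .
\]
Hence $\|a\|^2\ge G$ and $\|b\|\ge\|a\|/64$. The vector $v$ takes equal values at repeated inputs, so we may write $v(u)$ for its value at an input $u$.

Form a random set $U$ by keeping each distinct input independently with probability $\theta$. Let $\mathcal B$ record $U$ and the signs $\sigma_i$ with $x_i\notin U$. Define a random model by
\[
f(u)=\E\big[v(u)\mid\mathcal B,\ (\sigma_i)_{i:\,x_i=u}\big]\quad(u\in U),
\]
and $f=0$ elsewhere. Conditional on $\mathcal B$, the values $f(u)$ are independent. The inequalities of Bessel and Jensen give
\[
\E\sum_{u\in U}\operatorname{Var}(f(u)\mid\mathcal B)\ge\theta\|b\|^2\ge2^{-12}\theta\|a\|^2 .
\]

Let $\partial_jv$ be half the difference between the values of $v$ at $\sigma_j=1$ and $\sigma_j=-1$. Then $\|\partial_jv\|\le|a_j|$. The value $f(u)$ is the average of $v(u)$ over the signs with $x_j\in U\setminus\{u\}$. Two distinct inputs both lie in $U$ with probability $\theta^2$, so the Poincar\'e inequality on the cube gives
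\[
\E\sum_{u\in U}(v(u)-f(u))^2\le\theta^2\sum_j\E\|\partial_jv\|^2\le\theta^2\|a\|^2 .
\]

Let $\mu$ put mass $1/(2N)$ on each element of $U$ and the remaining mass on $\bot$, which contributes to neither sum. The vector $v$ is a limit of restrictions of concepts, so $\E\epsilon_1\le\theta^2\|a\|^2/(2N)$. Each non-idle input of $U$ is unseen with probability at least $1/2$. Even a learner that knows $\mathcal B$ then incurs its conditional variance. Therefore
\[
R_\alpha(N,\infty)\ge\frac{\|a\|^2}{2N}\big(2^{-13}\theta-\alpha\theta^2\big).
\]
Taking $\theta=2^{-14}/\alpha$ gives $R_\alpha(N,\infty)\ge c\,\G(N)/(\alpha N)$. With Eq.~\eqref{eq:shotlow}, this proves Eq.~\eqref{eq:cl}.

\subsection{Targets inside the class}

For $s\in2^{\mathbb Z}$, put $\Phi_s=s^2\min\{N,\fat(s)\}$. We claim that
\begin{equation}\label{eq:fat}
\G(N)\le C\sum_s\Phi_s .
\end{equation}
We use the theorem of Mendelson and Vershynin~\cite{mv}: for $0<\delta<1$ and any distribution, a class of functions bounded by one has an $L^2$ cover of radius $\delta$ and size at most $(2/\delta)^{C\fat(c\delta)}$.

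Fix the inputs, $z$ and $a$ in Eq.~\eqref{eq:G}. Put $w=\Pi(z+\sigma a)-\Pi z$, so that $\|w\|\le\|a\|$. Let $B_s=\{i:s/2<|a_i|\le s\}$ and $n_s=|B_s|$, and set $L=576$. For $i\in B_s$, let $\bar w_i$ be $w_i$ clipped to $[-Ls,Ls]$. Then
\[
\sum_s\sum_{i\in B_s}|a_i|\,|w_i-\bar w_i|\le\|w\|^2/L\le\|a\|^2/L .
\]

Translation and clipping do not increase the fat-shattering dimension, and closure costs at most a factor two in its scale. The possible vectors $(\bar w_i)_{i\in B_s}$ therefore have a cover, in normalized Euclidean distance, of radius $s/L$ and logarithmic size at most $C\fat(cs)$. The subgaussian maximal inequality on this cover gives
\[
\E\sum_{i\in B_s}\sigma_ia_i\bar w_i\le\frac{n_ss^2}L+Cs^2\sqrt{n_s\fat(cs)}\le\frac{2n_ss^2}L+Cs^2\fat(cs).
\]
The left side is also at most $Ls^2N$, so $\fat(cs)$ may be replaced by $\min\{N,\fat(cs)\}$. Since $\sum_sn_ss^2\le4\|a\|^2$, the terms with a factor $1/L$ total at most $9\|a\|^2/L=\|a\|^2/64$. Taking $c$ to be a power of two proves Eq.~\eqref{eq:fat}.

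Let $s_0$ be the largest dyadic scale with $\fat(s_0)\ge1$. The scales below $s_0/\sqrt N$ contribute at most $Cs_0^2\le C\Phi_{s_0}$ to the sum. There are $O(\ln(2N))$ other nonzero terms. By Lemma~\ref{lem:cube}, every $\Phi_s$ is at most $4NR_\infty(N,\infty)$. Hence
\[
\G(N)/N\le C\ln(2N)\,R_\infty(N,\infty).
\]
Equation~\eqref{eq:ru} now follows from Eqs.~\eqref{eq:cu} and~\eqref{eq:shotlow}. Equation~\eqref{eq:rl} follows from Eqs.~\eqref{eq:shotlow} and~\eqref{eq:single}, together with $R_\infty(N_1,N_s)\ge R_\infty(N_1,\infty)$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\emph{Upper bound.} Define
\[
\W(N)=\sup_{x_1,\dots,x_N}\ \sup_{\|w\|_2=1}\ \E\sup_{g\in\F}\sum_i\sigma_iw_ig(x_i).
\]
Passing to the convex hull preserves $\W$ and does not increase $\epsilon_1$. For the hull, the expression in Eq.~\eqref{eq:G} is at most $\W(N)\|a\|_2-\|a\|_2^2/64\le16\W(N)^2$. Apply Eq.~\eqref{eq:convexup} to the hull, and then Eq.~\eqref{eq:reduction} to $\F$ itself. This gives
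\begin{equation}\label{eq:W}
R_{\alpha_0}(N_1,N_s)\le C\,[\W(N_1)^2/N_1+\Sh(T)].
\end{equation}

We bound $\W(N)$ by chaining. Put $A=N\In(N)$. Fix the inputs and $w$, and let $\nu=\sum_iw_i^2\delta_{x_i}$. The process $g\mapsto\sum_i\sigma_iw_ig(x_i)$ has subgaussian increments for $\|\cdot\|_\nu$. Two-point packings show that $\F$ has $\nu$-diameter at most $2\sqrt A$.

Put $d_j=2^{1-j}\sqrt A$, and let $J\ge0$ be least with $d_J\le4\sqrt{A/N}$. For $j<J$, the scale $r=d_j/4$ satisfies $r^2N>A$. Packings at this scale therefore have $\ln M\le A/r^2=4^{j+1}$. The splitting fact gives nested partitions whose $j$th level has cells of diameter at most $d_j$, and whose $(j+1)$th level has at most $\exp(6\cdot4^j)$ cells.

Choose a representative in every cell. The expected maximum increment from level $j$ to level $j+1$ is at most $d_j\sqrt{12\cdot4^j}\le C\sqrt A$. By Cauchy--Schwarz, the increment within a final cell is at most $\sqrt N d_J\le4\sqrt A$. Since $J=O(\ln(2N))$, we obtain $\W(N)^2\le CN\In(N)\ln^2(2N)$, as required.

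\emph{Lower bound.} Take a local packing $g_1,\dots,g_M$ with parameters $(\nu,r,M)$, and put $\delta=r/\sqrt{128\alpha}$. Let $q_j(x)$ be $(g_j(x)-g_1(x))/\delta$ rounded toward zero, and set $f_j=g_1+\delta q_j$. Each $f_j$ lies pointwise between $g_1$ and $g_j$, so it is a model. Also $|f_j-g_j|\le\delta$, so the $f_j$ are $r/2$-separated in $\|\cdot\|_\nu$.

For uniform $j$ and $x\sim\nu$, the integer $q_j(x)$ has mean absolute value at most $4r/\delta$. An integer variable with mean absolute value $m$ has entropy at most $\ln(1+m)+C$. The entropy of $q_j(x)$ is therefore at most $\ell=C\ln(2\alpha)$.

Use $\mu=\theta\nu+(1-\theta)\delta_\bot$ with $\theta=\min\{1,\ln M/(10N\ell)\}$. Then $N$ exact examples carry at most $N\theta\ell\le\frac1{10}\ln M$ nats about $j$. Lemma~\ref{lem:fano} gives average risk at least $\theta r^2/64$, while $\alpha\epsilon_1\le\alpha\theta\delta^2=\theta r^2/128$. Hence $R_\alpha(N,\infty)\ge c\,\In(N)/\ln(2\alpha)$. Combine this with Eq.~\eqref{eq:shotlow}. \qed

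\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

All the lower bounds below hold for $R_\infty$, and hence for every $\alpha$.

\emph{Upper bounds in (a) and (b).} Symmetrization and contraction~\cite{lt}, applied to empirical risk minimization, give $R_\infty(T,1)\le C\W(T)/\sqrt T$. By Eq.~\eqref{eq:shotlow}, the same bound holds for $\Sh(T)$. In view of Eq.~\eqref{eq:W}, it suffices to show that $\W(N)^2\le CD$ for every $N$.

In (a), contraction gives $\E\sup_g\sum_i\sigma_iw_ig(x_i)\le LB\,\E\|\sum_i\sigma_iw_i\phi(x_i)\|\le LB$. In (b), use the matrix inequality $\E\|\sum_i\sigma_iA_i\|\le\sqrt{2\ln(2d)}\,\|\sum_iA_i^2\|^{1/2}$ for Hermitian $d\times d$ matrices~\cite{tropp}, with $A_i=w_iO_i$ and $d=2^n$.

\emph{Lower bounds in (a) and (b).} In both cases the class contains a cube with half-side $1/2$ and dimension $\lfloor D\rfloor$. For states, use the observables $Z_1,\dots,Z_n$. Lemma~\ref{lem:cube} gives the term $cD/N_1$.

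Next put $s^2=\frac1{16}\sqrt{D/T}$. It suffices to find a cube with half-side $\Omega(s)$ and dimension $\Omega(D/s^2)$, since Lemma~\ref{lem:cube} then gives $\Sh(T)\ge c\sqrt{D/T}$. In (a), use $\lfloor B^2/s^2\rfloor$ orthonormal features.

In (b), use the random access codes of Ref.~\cite{antv}, as in Ref.~\cite{aaronson}. They store $d$ bits in $(1-H_2(\frac12+s))d+O(\log d)$ qubits so that each bit can be recovered with probability at least $\frac12+s$. Here $H_2$ is binary entropy in bits, and $1-H_2(\frac12+s)\le4s^2$. The choice $d=\lfloor n/(8s^2)\rfloor$ fits into $n$ qubits when $T\le2^{cn}$. The decoding observables are shattered with margin $s$, and convexity gives the cube. Replacing the observables in either construction by nearby members of the dense input set costs at most a factor two in the margin.

\emph{Part (c).} Both $\sum_s\Phi_s/N$ and $\max_s\Phi_s/N$ are of order $N^{-\min\{1,2/p\}}$ when $p\ne2$. Equation~\eqref{eq:fat} and Lemma~\ref{lem:cube} thus determine the input term.

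Lemma~\ref{lem:cube} also gives $\Sh(T)=\Omega(T^{-2/(2+p)})$. For the reverse bound we use the theorem of Rudelson and Vershynin~\cite{rv}. If $\fat(as)\le\fat(s)/2$ for some $a>1$ and all $s>0$, then every $r$-separated subset in any $L^2(\nu)$ has logarithmic size at most $C_a\fat(c_ar)$, with constants depending only on $a$. Our hypothesis implies this condition for large $a$. Hence $\ln M=O(r^{-p})$ and $\Sh(T)=O(T^{-2/(2+p)})$. Equations~\eqref{eq:cu} and~\eqref{eq:shotlow} now give Eq.~\eqref{eq:power}.

For the Schatten class, let $q=p/(p-1)\in(1,2)$. The Clarkson--McCarthy inequality~\cite{mccarthy} states that $\|A+B\|_q^q+\|A-B\|_q^q\le2(\|A\|_q^q+\|B\|_q^q)$. By induction, $\E\|\sum_{i\le d}\sigma_i\rho_i\|_q^q\le d$ for any states $\rho_i$. If these states are shattered with margin $s$, duality gives
\[
sd\le\tfrac12\,\E\Big\|\sum_i\sigma_i\rho_i\Big\|_q\le\tfrac12d^{1/q},
\]
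so $d\le(2s)^{-p}$. Orthogonal pure states and diagonal observables attain $d=\lfloor(2s)^{-p}\rfloor$. Thus $\fat(s)=\Theta(s^{-p})$. \qed

\end{document}
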